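# Gaussian Width and Dimension-Free Private Convex Learning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private learning algorithms can often trade the ambient dimension for the Gaussian width of the parameter set. For sets such as the $\ell_1$-ball, this still leaves a logarithm of the dimension. We determine which growth conditions on the width remove the dimension altogether, for convex Euclidean-Lipschitz losses and $(\epsilon,\delta)$-differential privacy with $\delta=o(1/n)$. Let $\omega_k$ be the largest Gaussian width of a $k$-dimensional orthogonal projection of a closed, bounded, convex set in Hilbert space. We prove that a bound $\omega_k=O(\psi(k))$ guarantees private learnability if and only if $\liminf_k\psi(k)/\sqrt{\log k}=0$. Both extremes occur at the threshold. For $\epsilon<1$, the $\ell_1$-ball admits excess risk $\widetilde O(1/\sqrt n+1/(n\epsilon))$, with no dependence on the dimension. In contrast, we construct a set with the same widths, up to absolute constants, on which every private learner has constant excess risk, even for a linear loss. This set is built from closed hyperbolic manifolds. The dimension that it uses to defeat a given sample size is very large, and we do not estimate it.

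**Keywords:** Differential privacy, Gaussian width, stochastic convex optimisation, lower bounds.

## 1 Introduction

Convex Lipschitz learning on a bounded set has excess risk $O(1/\sqrt n)$ in every dimension. Differential privacy changes this. On the Euclidean ball of $\mathbb R^d$, it adds a term of order $\sqrt d/(n\epsilon)$, up to logarithmic factors [Bassily et al., 2014, 2019]. Much work has therefore asked which structure in the parameter set $\mathcal C$ makes privacy inexpensive.

The usual answer is small Gaussian width [Talwar et al., 2014]. This is also the principle behind compressed gradient methods [Kasiviswanathan, 2021]. In particular, Huang, Lei and Kabán [2023] add the privacy noise after a random projection whose dimension is chosen from the width of $\mathcal C$. Their leading example is the $\ell_1$-ball, whose width is of order $\sqrt{\log d}$.

Such guarantees still deteriorate as $d$ grows, and one may hope to remove the remaining dependence. The standard obstruction to approximate privacy is a high-dimensional Euclidean ball in a projection of $\mathcal C$. Small widths of all projections exclude this obstruction. We therefore ask: *if every compression of $\mathcal C$ has width as small as for the $\ell_1$-ball, can we learn privately on $\mathcal C$ with a sample size independent of the dimension?*

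We show that the answer is yes for the $\ell_1$-ball itself and no in general. We also find the exact boundary.

**Contributions.** All losses are convex and Lipschitz in the Euclidean norm.

1. For every $n$ and $\epsilon$, we construct a polytope whose $k$-dimensional projections have width $O(\sqrt{\log 2k})$ for all $k$, with an absolute constant. Every $(\epsilon,1/(8n))$-private algorithm using $n$ examples has worst-case excess risk above $1/10$ on it (Theorem 3). This is our main result.
2. We deduce that a growth condition on these widths guarantees private learnability exactly when it is $o(\sqrt{\log k})$ along a subsequence (Theorem 4).
3. On the $\ell_1$-ball, we obtain excess risk $\widetilde O(1/\sqrt n+1/(n\epsilon))$ for $\epsilon<1$, with no factor depending on $d$ (Theorem 1).
4. We show that private learnability is preserved by uniform homeomorphisms, although these can change the widths polynomially (Theorem 2).

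**Outline.** Section 1.1 discusses earlier work, and Section 2 gives the definitions. Section 3 states the positive results. Section 4 states the lower bound and the threshold. The proofs are in Section 5, with two supporting lemmas in Appendix A. Table 1 summarises the results.

Table 1. Private learnability of closed, bounded, convex subsets of $\ell_2$.

| Parameter set | Width $\omega_k$ | Privately learnable? |
|---|---|---|
| Any set below the threshold | $\liminf \omega_k/\sqrt{\log k}=0$ | Yes, even with $\delta=0$ (Thm. 4) |
| $\ell_1$-ball | $\asymp\sqrt{\log 2k}$ | Yes (Thm. 1) |
| The set $\mathcal C_\infty$ constructed here | $\asymp\sqrt{\log 2k}$ | **No** (Thm. 4) |
| $\ell_p$-ball, $1<p<2$ | $\Omega(k^{1-1/p})$ | Yes (Remark 2) |
| Euclidean ball | $\asymp\sqrt k$ | No [Bassily et al., 2014] |

*Remark 1.* The lower bound is consistent with upper bounds in terms of the full Gaussian width, because the widths of our polytopes grow with their dimension. It shows that some dependence on the dimension must remain in such bounds.

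### 1.1 Related work

Width-dependent bounds for private empirical risk were given by Talwar et al. [2014], and population versions were studied by Su et al. [2023]. Asi et al. [2021] treat the $\ell_1$-ball with gradients bounded in $\ell_\infty$, which is a different normalisation from ours.

For linear queries, Kattis and Nikolov [2017] obtain lower bounds from Gaussian width that are tight when the width is of maximal order. Nikolov [2015] gives a mechanism that is near-optimal for each workload, with a loss that depends on the size of the data universe. Błasiok et al. [2019] obtain instance-optimal results under concentrated privacy. Gaucher et al. [2026] rule out dimension-free Gaussian mean estimation with unknown covariance. These results do not decide whether small widths of a known set suffice under approximate privacy. For binary classification, by comparison, private learnability is characterised by the Littlestone dimension [Alon et al., 2019; Bun et al., 2020].

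Our positive results combine known tools: iterative localisation [Feldman et al., 2020], thresholded histograms [Korolova et al., 2009], and subsample-and-aggregate [Nissim et al., 2007]. The lower bound uses fingerprinting [Bun et al., 2014] in its score form [Cai et al., 2023].

The main work lies in constructing the set. Arzhantseva, Guentner and Špakula [2012] used mod-2 homology covers to embed graphs of large girth in Hamming cubes. We extend their construction to right-angled Coxeter groups. Related ideas are the walls for wreath products of Cornulier et al. [2012] and the inductive finite quotients of Januszkiewicz and Świątkowski [2006].

## 2 Preliminaries

Let $\mathcal C$ be a nonempty, closed, bounded, convex subset of $\ell_2$ or of $\mathbb R^d$. A *loss* is a function $f:\mathcal C\times\mathcal Z\to\mathbb R$ that is convex and 1-Lipschitz in its first argument. We assume the usual measurability and integrability. For an i.i.d. sample $S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$, write
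$$F(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w,z),\qquad F_S(\mathbf w)=\frac1n\sum_i f(\mathbf w,z_i).$$
The *excess risk* of an algorithm $\mathcal A$ is $\mathbb EF(\mathcal A(S))-\inf_{\mathcal C}F$.

**Notation conventions.** The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise, and $\widetilde O$ hides logarithms of $n$ and $1/\delta$ only.

### 2.1 Privacy and stability

An algorithm is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal A(S)\in B]\le e^\epsilon\Pr[\mathcal A(S')\in B]+\delta$ for every event $B$ and all $S,S'$ differing in one example.

**Definition 1.** The set $\mathcal C$ is *privately learnable* if, for every loss and every $\epsilon>0$, there are $(\epsilon,\delta_n)$-private algorithms with $\delta_n=o(1/n)$ whose excess risk tends to zero uniformly in $\mathcal D$.

The restriction on $\delta_n$ excludes algorithms that simply publish a random subsample. We use the following standard stability bound [Bousquet and Elisseeff, 2002].

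**Lemma 1.** *Let $S$ contain $b$ examples, and let $\hat{\mathbf w}$ minimise $F_S(\mathbf w)+\lambda\|\mathbf w-\mathbf v\|^2$ over $\mathcal C$, for fixed $\mathbf v$. Replacing one example moves $\hat{\mathbf w}$ by at most $1/(\lambda b)$. Moreover, for every $\mathbf u\in\mathcal C$,*
$$\mathbb E\big[F(\hat{\mathbf w})+\lambda\|\hat{\mathbf w}-\mathbf v\|^2\big]\le F(\mathbf u)+\lambda\|\mathbf u-\mathbf v\|^2+\frac1{\lambda b}.$$

Indeed, strong convexity gives $2\lambda\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le(2/b)\|\hat{\mathbf w}-\hat{\mathbf w}'\|$ for neighbouring samples, and uniform stability bounds the expected generalisation gap.

### 2.2 Widths of compressed sets

The Gaussian width of $V\subset\mathbb R^k$ is $\omega(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g\sim N(0,I_k)$. A *$k$-compression* is a linear map $P$ into $\mathbb R^k$ of operator norm at most one. Its squared Hilbert–Schmidt norm is at most $k$. Define
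$$\omega_k(V)=\sup\{\omega(PV):P\text{ is a }k\text{-compression}\}.$$
By the Sudakov–Fernique inequality, orthogonal projections of rank at most $k$ give the same supremum. The quantity $\omega_k(V)$ depends only on the Gram matrix of $V$, and it is unchanged by taking the closed convex hull. See [Vershynin, 2018] for the standard Gaussian inequalities that we use.

**Lemma 2.**

*(a) Let $V_1,\dots,V_N$ be subsets of the unit ball of $\mathbb R^k$. If every point of $V$ is within $a/\sqrt k$ of $\operatorname{conv}\bigcup_iV_i$, then $\omega(V)\le a+\max_i\omega(V_i)+\sqrt{2\log N}$.*

*(b) Let $P$ be a $k$-compression. If $\|v_i\|\le1$, $\|Pv_i\|\ge\alpha$ and $|\langle v_i,v_j\rangle|\le\alpha^2/(2k)$ for all distinct $i,j\le N$, then $N\le2k/\alpha^2$.*

*Proof.* Part (a) follows from $\mathbb E\|g\|\le\sqrt k$ and Gaussian concentration of the $N$ suprema. For (b), the Gram matrix has norm at most $1+N\alpha^2/(2k)$. Hence $N\alpha^2\le\sum_i\|Pv_i\|^2\le k+N\alpha^2/2$. □

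For example, at most $k^2$ basis vectors satisfy $\|Pe_i\|\ge k^{-1/2}$. Part (a) and a coordinate projection therefore show that the $\ell_1$-ball of $\ell_2$ has $\omega_k\asymp\sqrt{\log2k}$.

## 3 Learning without Dependence on the Dimension

We begin with the $\ell_1$-ball. The following algorithm adds noise only to the large coordinates of a sequence of regularised minimisers.

**Algorithm 1 (Localisation with sparse noise).** Set $I=\lceil\log_2n\rceil$ and $\mathbf w_0=0$. Take disjoint blocks $S_1,\dots,S_I$ of the sample, of sizes $n_1=\lfloor n/2\rfloor$ and $n_i=\lfloor n/(2I)\rfloor$ for $i\ge2$. For $i=1,\dots,I$:

1. Set $\eta_i=4^{1-i}/\sqrt n$, $\ \sigma_i=2\eta_i\sqrt{\log(5/\delta)}/\epsilon$ and $\tau_i=\sigma_i\sqrt{2\log(16n^3/\delta)}$.
2. Let $\hat{\mathbf w}_i$ minimise $F_{S_i}(\mathbf w)+\|\mathbf w-\mathbf w_{i-1}\|^2/(\eta_in_i)$ over $\mathcal C$.
3. Replace each coordinate $x$ of $\hat{\mathbf w}_i$ by $\operatorname{sign}(x)\max\{|x|-\tau_i,0\}$.
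4. Add independent $N(0,\sigma_i^2)$ noise to each nonzero coordinate.
5. Set the coordinates of magnitude at most $\tau_i$ to zero, and project onto $\mathcal C$ to obtain $\mathbf w_i$.

Output $\mathbf w_I$.

**Theorem 1 (The $\ell_1$-ball).** *Let $\mathcal C$ be the unit $\ell_1$-ball of $\mathbb R^d$ or $\ell_2$. Let $n\ge8$ and $\epsilon,\delta\in(0,1)$. For every convex loss that is 1-Lipschitz in the Euclidean norm, Algorithm 1 is $(\epsilon,\delta)$-private and has excess risk*
$$O\left(\frac1{\sqrt n}+\frac{\log^2(n)\log(n/\delta)}{n\epsilon}\right).$$

Learnability also passes between sets through nonlinear changes of parameters.

**Theorem 2 (Uniform invariance).** *Let $\mathcal C,\mathcal C'\subset\ell_2$ be closed, bounded and convex. Suppose that $\phi:\mathcal C\to\mathcal C'$ and $\phi':\mathcal C'\to\mathcal C$ are uniformly continuous and that $\phi'\circ\phi$ is the identity. If $\mathcal C'$ is privately learnable, then so is $\mathcal C$.*

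*Remark 2.* On the $\ell_p$-ball with $1\le p<2$, we have $\|x-y\|_\infty^2\le\|x-y\|^2\le2^p\|x-y\|_\infty^{2-p}$. The coordinatewise map $x\mapsto\operatorname{sign}(x)|x|^p$ is therefore a uniform homeomorphism onto the $\ell_1$-ball. So these balls are privately learnable, although their coordinate projections have width $\Omega(k^{1-1/p})$.

## 4 Small Widths Do Not Imply Private Learnability

**Theorem 3 (Hard polytopes with small widths).** *There is an absolute constant $c_0$ with the following property. For every $n\ge1$ and $\epsilon>0$, there are a dimension $d$ and a finite set $V\subset\mathbb R^d$ of unit vectors such that $\mathcal C=\operatorname{conv}(V\cup-V)$ satisfies both statements below.*

1. *For every $k\ge1$, we have $\omega_k(\mathcal C)\le c_0\sqrt{\log2k}$.*
2. *Let $f(\mathbf w,z)=-\langle\mathbf w,z\rangle$ for $z\in V$. Every $(\epsilon,1/(8n))$-private algorithm using $n$ examples has excess risk greater than $1/10$ for some distribution on $V$. This holds even if the algorithm may output any point of the Euclidean unit ball.*

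**Theorem 4 (The threshold).** *There is a closed, symmetric, convex subset $\mathcal C_\infty$ of the unit ball of $\ell_2$ that satisfies $\omega_k(\mathcal C_\infty)\asymp\sqrt{\log2k}$ and is not privately learnable. Moreover, for every $\psi:\mathbb N\to(0,\infty)$, the following are equivalent.*

1. *Every closed, bounded, convex $\mathcal C\subset\ell_2$ with $\sup_k\omega_k(\mathcal C)/\psi(k)<\infty$ is privately learnable.*
2. $\liminf_{k\to\infty}\psi(k)/\sqrt{\log k}=0$.

*Remark 3.* Lower bounds transported from Euclidean balls cannot detect this hardness. A ball of radius $r$ in a $k$-dimensional projection gives a privacy term of order $r\min\{1,\sqrt k/(n\epsilon)\}$, apart from factors in $\log(1/\delta)$. In our sets, $r\sqrt k=O(\sqrt{\log2k})$. For $n\epsilon\ge1$, this term is thus $O(\sqrt{\log(2n\epsilon)}/(n\epsilon))$, whereas the true excess risk is constant.

*Remark 4.* The intuition is as follows. At large scales, hyperbolic space resembles a tree, and the feature vectors of an exponential kernel on a tree have small widths. In hyperbolic space itself, a learner could suppress the differences between examples by moving them towards a fixed base point. A closed hyperbolic manifold has no consistent contracting direction. We need to embed such a manifold in Hilbert space while keeping its local geometry and keeping distant points nearly orthogonal. Proposition 1 below makes this possible.

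## 5 Proofs

### 5.1 Proofs of the positive results

*Proof of Theorem 1.* Each example affects one block, so it suffices to prove privacy of a single phase with $\mathbf w_{i-1}$ fixed. Step 3 is 1-Lipschitz. By Lemma 1, neighbouring samples therefore give vectors at distance at most $\eta_i$ after this step. Each has at most $1/\tau_i\le n^3$ nonzero coordinates.

If noise were added on the union of the two supports, the phase would be $(\epsilon,\delta/4)$-indistinguishable on this pair, by the Gaussian mechanism [Dwork and Roth, 2014]. For either sample, an additional coordinate survives Step 5 with total probability at most $2n^3e^{-\tau_i^2/(2\sigma_i^2)}=\delta/8$. The actual phase therefore has additive privacy parameter at most $\delta/4+(1+e^\epsilon)\delta/8\le\delta$.

For utility, consider a coordinate $x$ of $\hat{\mathbf w}_i$. If $|x|\le\tau_i$, its squared error before the projection is at most $\tau_i|x|$. Otherwise its expected squared error is $O(\tau_i^2)=O(\tau_i|x|)$. Hence $\mathbb E\|\mathbf w_i-\hat{\mathbf w}_i\|^2=O(\tau_i)$.

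Apply Lemma 1 with an arbitrary comparator in phase 1, and with comparator $\hat{\mathbf w}_{i-1}$ in phase $i\ge2$. Summing bounds the excess risk by
$$\frac1{\eta_1n_1}+\sum_{i=1}^I\eta_i+\sum_{i=2}^I\frac{O(\tau_{i-1})}{\eta_in_i}+O(\sqrt{\tau_I}).$$
The result follows from $\tau_i=O(\eta_i\log(n/\delta)/\epsilon)$, $\ n_i\ge n/(4I)$ and $\eta_I\le4n^{-5/2}$. □

*Proof of Theorem 2.* Fix $\lambda>0$, and let $\mathbf w_\lambda$ minimise $F+\lambda\|\cdot\|^2$ on $\mathcal C$. Split the sample into blocks of size $b$, and compute the corresponding empirical minimisers $\hat{\mathbf w}_i$. Lemma 1 and strong convexity give $\mathbb E\|\hat{\mathbf w}_i-\mathbf w_\lambda\|^2\le1/(\lambda^2b)$. Since $\phi$ is bounded and uniformly continuous, $\mathbb E\|\phi(\hat{\mathbf w}_i)-\phi(\mathbf w_\lambda)\|\le\beta_b$, where $\beta_b\to0$ uniformly in $\mathcal D$.

Give the points $\phi(\hat{\mathbf w}_i)$ to a private learner on $\mathcal C'$ for the loss $\|\mathbf w'-z'\|$. By the triangle inequality, its output satisfies $\mathbb E\|\mathbf w'-\phi(\mathbf w_\lambda)\|\le2\beta_b+o(1)$. Return $\phi'(\mathbf w')$.

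For large $b$ and then large $n$, the expected distance of this point from $\mathbf w_\lambda$ is at most $\lambda$. Its excess risk is then at most $\lambda(1+\sup_{\mathcal C}\|\mathbf w\|^2)$. Each example affects one block, so the additive privacy parameter is $\delta_{\lfloor n/b\rfloor}=o(1/n)$. Letting $\lambda\to0$ sufficiently slowly completes the proof. □

### 5.2 Finite models of right-angled Coxeter groups

A *right-angled Coxeter group* $W$ has a finite generating set $\Sigma$. Its defining relations are $s^2=1$ for all $s\in\Sigma$, and $st=ts$ for some prescribed pairs.

A *model* of $W$ is a finite nonempty set $X$ with a right action of $W$ and a map $\sigma:X\to\{0,1\}^{\mathcal H}$, where $\mathcal H$ is finite. We require that $\sigma(x)$ and $\sigma(xs)$ differ in exactly one coordinate for all $x\in X$ and $s\in\Sigma$. We say that $s$ *flips* this coordinate at $x$.

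A *residue* is an orbit of the subgroup generated by some $T\subseteq\Sigma$. Taking $T=\emptyset$ gives the singletons. A coordinate *separates* $x$ from a residue $O$ if it is constant on $O$ and takes the other value at $x$.

The model is *$R$-tight* if, whenever $x\notin O$ and at most $R$ coordinates separate $x$ from $O$, some generator flips one of these coordinates at $x$. By iteration, if $r\le R$ coordinates separate $x$ from $O$, then a word of length at most $r$ moves $x$ into $O$.

**Proposition 1.** *For every integer $R\ge2$ and every homomorphism $w\mapsto\bar w$ from $W$ to a finite group $Q$, there are an $R$-tight model $X$ and a map $\pi:X\to Q$ with $\pi(xw)=\pi(x)\bar w$.*

*Proof.* We use induction on $|\Sigma|$. For $\Sigma=\emptyset$, take a single point. Otherwise fix $s\in\Sigma$, and let $(X_0,\sigma,\pi_0)$ be given by induction for the generators $\Sigma\setminus\{s\}$.

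*An auxiliary group.* Let $\mathcal L$ be the set of residues of $X_0$ for the generators that are prescribed to commute with $s$. We call its members *letters*, and write $a(x)$ for the letter containing $x$. Let $\widetilde G$ be the free product of copies of $\mathbb Z/2$ indexed by $\mathcal L$. The formula
$$\phi(a(x))=\pi_0(x)\,\bar s\,\pi_0(x)^{-1}$$
does not depend on the choice of $x$ in a letter. It defines a homomorphism $\phi:\widetilde G\to Q$.

Each reduced word $a_1\cdots a_l$ with $1\le l\le R$ defines a right action of $\widetilde G$ on $\{0,\dots,l\}$, in which $a$ swaps $i-1$ and $i$ whenever $a_i=a$. Let $G$ be the finite quotient of $\widetilde G$ by the common kernel of these actions and of $\phi$. Its Cayley graph has the edges $\{g,ga\}$, labelled by $a$.

Consider a non-backtracking path $g_0,\dots,g_l$ with labels $a_1,\dots,a_l$, where $1\le l\le R$. The corresponding action gives a *folding map* $g\mapsto0\cdot g_0^{-1}g$ with three properties:

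- it sends $g_i$ to $i$;
- it sends $g_0\langle\mathcal B\rangle$ to $0$ if $a_1\notin\mathcal B\subseteq\mathcal L$;
- it sends $g_l\langle\mathcal B\rangle$ to $l$ if $a_l\notin\mathcal B\subseteq\mathcal L$.

In particular, the Cayley graph is simple and has no cycle of length at most $R$.

*The new model.* We add edge sets modulo 2. Let $X$ consist of the triples $(x,g,E)$, where $x\in X_0$, $g\in G$, and $E$ is an edge set whose mod-2 boundary is $\{1\}+\{g\}$. For $t\ne s$, define
$$(x,g,E)t=(xt,g,E),\qquad (x,g,E)s=\big(x,\ ga(x),\ E+\{e\}\big),\quad e=\{g,ga(x)\}.$$
These maps are involutions. If $t$ is prescribed to commute with $s$, then $a(xt)=a(x)$, so the two maps commute. We thus have an action of $W$, and $\pi(x,g,E)=\phi(g)\pi_0(x)$ is equivariant.

There are two kinds of coordinates. Each edge $e$ gives the coordinate $\mathbf 1[e\in E]$. Next, for each old coordinate $h$, let $G_h$ be generated by the letters on which $\sigma_h$ is nonconstant. Put $\beta_h(e)=1$ if $\sigma_h\equiv1$ on the label of $e$, and $\beta_h(e)=0$ otherwise. Each left coset $\xi$ of $G_h$ gives the coordinate
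$$\sigma_{h,\xi}(x,g,E)=\sigma_h(x)\mathbf 1[g\in\xi]+\sum_{e\in E}\beta_h(e)\,|e\cap\xi|\pmod2.\tag{1}$$

If $t\neq s$ flips $h$ in $X_0$, then it flips exactly $(h,gG_h)$ in $X$. The generator $s$ flips the edge $e=\{g,ga(x)\}$ and changes (1) by $(\sigma_h(x)+\beta_h(e))|e\cap\xi|$. The first factor is even if $\sigma_h$ is constant on $a(x)$, and the second is even otherwise. So $X$ is a model.

*Tightness.* Let $O$ be the residue for $T$ through $(x_*,g_*,E_*)$. Let $O_0$ be the residue of $x_*$ for $T\setminus\{s\}$. Let $\mathcal B$ be the set of letters meeting $O_0$ if $s\in T$, and let $\mathcal B=\emptyset$ otherwise. Let $K$ be the connected subgraph on $g_*\langle\mathcal B\rangle$ with edge labels in $\mathcal B$. Then
$$O=\{(x,g,E)\in X:\ x\in O_0,\ \ E+E_*\text{ consists of edges of }K\}.$$
Indeed, any edge set of $K$ with boundary $\{g_*\}+\{g\}$ is the mod-2 trace of a walk in $K$, and every such walk can be followed inside $O$.

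Suppose that at most $R$ coordinates separate $p=(x,g,E)\notin O$ from $O$. Let $E'$ consist of the edges of $E+E_*$ outside $K$. They are all separating, so $|E'|\le R$ and $E'$ is a forest.

A path in $E'$ that starts at a vertex of $K$ has its first label outside $\mathcal B$. By folding, it cannot end in $K$. So each component of $E'$ has at most one vertex in $K$. Every leaf of $E'$ is a vertex of $K$ or equals $g$. It follows that $E'$ is either empty or a single path from $K$ to $g$.

**Case 1: $E'$ is empty.** Then $x\notin O_0$. If $h$ separates $x$ from $O_0$, then $(h,gG_h)$ is never flipped inside $O$. Comparing $p$ with $(x_*,g,E)\in O$ shows that this coordinate separates $p$ from $O$. Put $O'=O_0$.

**Case 2: $E'$ is a path $g_0,\dots,g_l=g$, with last edge $e$ labelled $a_l$.** If $x\in a_l$, then $s$ flips the separating edge $e$, and we are done. Otherwise put $O'=a_l$, and let $h$ separate $x$ from $a_l$.

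The letter $a_l$ is not among the generators of $G_h$. By folding, $\xi=gG_h$ avoids $K$ and $g_0,\dots,g_{l-1}$. By (1), the values of $\sigma_{h,\xi}$ at $p$ and at any point of $O$ then differ by $\sigma_h(x)+\beta_h(e)=1$. So $(h,gG_h)$ separates $p$ from $O$.

In both cases $x\notin O'$, and $h\mapsto(h,gG_h)$ maps the coordinates separating $x$ from $O'$ injectively to coordinates separating $p$ from $O$. There are thus at most $R$ of the former. By induction, some $t\ne s$ flips one of them at $x$. It then flips a separating coordinate at $p$. □

### 5.3 Construction of the hard set

Write $d_W(x,y)$ for the word length of $x^{-1}y$. A subgraph of the Cayley graph of $W$ is *convex* if it contains all geodesics between its vertices. We use the following published result.

**Theorem 5 ([Bergeron et al., 2011; Haglund, 2008]; see also [Haglund and Wise, 2012]).** *For every $m\ge2$, there is a closed hyperbolic manifold $\Gamma\backslash\mathbb H^m$ such that $\Gamma$ is a subgroup of a finitely generated right-angled Coxeter group $W$ and acts cocompactly on a nonempty convex subgraph $Y$ of its Cayley graph. Moreover, $\Gamma$ is separable: for every $w\in W\setminus\Gamma$, some finite-index normal subgroup $N$ of $W$ satisfies $w\notin\Gamma N$.*

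After conjugating, we may assume that $1\in Y$, so that $\Gamma\subseteq Y$. The group $W$ is residually finite, since it is finitely generated and linear. By the Švarc–Milnor lemma, $Y$ and $(\Gamma,d_W)$ are quasi-isometric to $\mathbb H^m$. In particular, $Y$ is Gromov hyperbolic [Bridson and Haefliger, 1999].

For a scale $\ell\ge1$, put $p=1-e^{-2/\ell}$. For a finite set $Z$, let $\nu_Z$ be the law of a random subset containing each element independently with probability $p$. With $e_A$ orthonormal, define
$$u(Z)=\sum_{A\subseteq Z}\sqrt{\nu_Z(A)}\,e_A.\qquad\text{Then}\qquad\langle u(Z),u(Z')\rangle=e^{-|Z\triangle Z'|/\ell}.\tag{2}$$
The next two lemmas are proved in Appendix A.

**Lemma 3 (Local width).** *There are an absolute constant $c_1$ and a number $\ell_0(Y)\geq1$ such that the following holds for all $\ell\ge\ell_0(Y)$ and $k\ge1$. Vectors with Gram matrix $e^{-d_W(y,y')/\ell}$, indexed by a ball of $Y$ of radius $\ell\log(2k^4)$, satisfy $\omega_k\le c_1\sqrt{\log2k}$.*

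**Lemma 4 (Width in a Hamming cube).** *For each $\ell\ge1$, there is $c(\ell)\geq1$ such that every finite family of vectors (2) satisfies $\omega_k\le c(\ell)\sqrt{\log2k}$ for all $k$.*

**Parameters.** Given $n$ and $\epsilon$, set $m=\lceil100e^{2\epsilon}n^2\rceil$, and take $W,\Gamma,Y$ from Theorem 5. Fix $o\in\mathbb H^m$ and a bounded Borel fundamental domain $\Omega\ni o$. Define $\gamma:\mathbb H^m\to\Gamma$ by $\theta\in\gamma(\theta)\Omega$. This map is equivariant, and for some constant $b$,
$$d_W(\gamma(\theta),\gamma(\theta'))\le b\big(1+d_{\mathbb H}(\theta,\theta')\big),\qquad d_{\mathbb H}(\theta,go)\le b\big(1+d_W(\gamma(\theta),g)\big)\quad(g\in\Gamma).\tag{3}$$

Let $q_\theta$ be the probability density on $\mathbb H^m$ proportional to $(\cosh d_{\mathbb H}(\theta,\cdot))^{-2m}$. Under $q_\theta$, the distance from $\theta$ has a finite mean $b'$ that does not depend on $\theta$. Choose
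$$\ell\ge\max\{\ell_0(Y),\ 2\cdot80^2\,b(1+b')\},\qquad J=\lceil c(\ell)^2\rceil,\qquad r=b(1+3\ell).\tag{4}$$
Choose a finite-index normal subgroup $N_0$ of $W$ that contains none of the finitely many $g\in\Gamma\setminus\{1\}$ with $d_{\mathbb H}(o,go)\le2r+2$.

**A tower of models.** For $j=1,\dots,J$, set
$$R_j=\big\lceil\ell\max\{3,\ \log|W/N_{j-1}|\}\big\rceil.$$
Using residual finiteness and separability, choose a finite-index normal subgroup $N_j'\subseteq N_{j-1}$ of $W$ with two properties:

- $N_j'$ has no nontrivial element of length at most $2R_j$;
- every element of $\Gamma N_j'$ of length at most $R_j$ lies in $\Gamma$.

Apply Proposition 1 with $R_j$ and $Q=W/N_j'$. Let $N_j$ be the kernel of the action on the resulting model. Equivariance of $\pi$ gives $N_j\subseteq N_j'$.

Fix a point $o_j$ of this model. For $x\in W$, let $Z_j(x)$ be the support of $\sigma(o_jx)$, and put $D_j(x,y)=|Z_j(x)\triangle Z_j(y)|$. Finally, define
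$$\mu_j(x)=u(Z_j(x)),\qquad\mu(x)=\frac1{\sqrt J}\bigoplus_{j=1}^J\mu_j(x),\qquad V=\mu(\Gamma).$$
Each $\mu_j$ is constant on cosets of $N_j$. So $V$ is a finite set of unit vectors in a finite-dimensional space.

**Lemma 5.**

*(a) We have $D_j\le d_W$, with equality whenever $d_W\le R_j$.*

*(b) Let $x,y\in\Gamma$ and $D_j(x,y)\le R_j$. There is $y'\in(\Gamma\cap N_0)y$ such that $d_W(x,y')\le D_j(x,y)$ and $Z_i(y')=Z_i(y)$ for all $i\le j$. In particular, $D_i(x,y)\le D_j(x,y)$ for $i\le j$.*

*Proof.* Each generator flips one coordinate, so $D_j\le d_W$. If $D_j(x,y)\le R_j$, tightness for the residue $\{o_jy\}$ gives a word $v$ of length at most $D_j(x,y)$ with $o_jxv=o_jy$. Applying $\pi$ gives $y^{-1}xv\in N_j'$.

If $d_W(x,y)\le R_j$, this element has length at most $2R_j$ and is therefore trivial. This proves (a).

If $x,y\in\Gamma$, then $v\in\Gamma N_j'$, and hence $v\in\Gamma$. Take $y'=xv$. Then $Z_j(y')=Z_j(y)$, and $y'\in N_j'y\subseteq N_iy$ for all $i<j$. This proves (b). □

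### 5.4 Proof of the lower bound in Theorem 3

Suppose that an $(\epsilon,\delta)$-private algorithm, with $\delta=1/(8n)$, has excess risk at most $1/10$ for every distribution on $V$. For $\theta\in\mathbb H^m$, draw $x_1,\dots,x_n$ independently from $q_\theta$, and give the algorithm $z_i=\mu(\gamma(x_i))$. Write $\hat{\mathbf w}$ for its output. Fix one preimage in $\Gamma$ for each point of $V$, and let $\hat y$ maximise $\langle\hat{\mathbf w},\mu(y)\rangle$ among these preimages.

**An accurate learner locates $\theta$.** Put $z_\theta=\mu(\gamma(\theta))$. Lemma 5(a) and (2) give $\|\mu(x)-\mu(y)\|^2\le2d_W(x,y)/\ell$. By (3) and (4), it follows that $\|\mathbb Ez_1-z_\theta\|\le1/80$. Using $z_\theta$ as a comparator gives
$$\mathbb E\big[1-\langle\hat{\mathbf w},z_\theta\rangle\big]\le\frac1{10}+\frac2{80}=\frac18.$$

By Markov's inequality, $\langle\hat{\mathbf w},z_\theta\rangle\ge3/4$ with probability at least $1/2$. On this event, $\|z_\theta+\mu(\hat y)\|\ge3/2$, and hence $\langle z_\theta,\mu(\hat y)\rangle\ge1/8$. Thus $D_j(\gamma(\theta),\hat y)\le\ell\log8<3\ell$ for some $j$. Writing $\Gamma_0=\Gamma\cap N_0$, Lemma 5(b) and (3) give
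$$\Pr\nolimits_\theta\big[d_{\mathbb H}(\theta,\ \Gamma_0\hat y\,o)\le r\big]\ge\tfrac12\qquad\text{for every }\theta.\tag{5}$$

**A vector field.** Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,r]$, vanishes on $[r+1,\infty)$, and satisfies $|\chi'|\le2$. For $y\in\Gamma$, the balls of radius $r+1$ around the points of $\Gamma_0yo$ are disjoint. This follows from the choice of $N_0$ and the normality of $\Gamma_0$ in $\Gamma$.

On each ball, let $t$ be the distance from the centre, and put
$$v_y=\chi(t)\tanh(t)\,\nabla t.$$
Put $v_y=0$ elsewhere. This field is smooth and $\Gamma_0$-invariant, and it has norm at most one. Since $\Delta t=(m-1)\coth t$ in $\mathbb H^m$,
$$\operatorname{div}v_y(\theta)\ge(m-1)\,\mathbf 1\big[d_{\mathbb H}(\theta,\Gamma_0yo)\le r\big]-2.\tag{6}$$

Define $U(\theta)=\mathbb E_\theta\,v_{\hat y}(\theta)$. The law of the data is unchanged when $\theta$ is moved by an element of $\Gamma\cap N_J$. So $U$ descends to the closed manifold $(\Gamma\cap N_J)\backslash\mathbb H^m$.

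The scores $s_i=\nabla_\theta\log q_\theta(x_i)$ have norm at most $2m$. We may therefore differentiate under the integral. Thus $U$ is continuously differentiable, and
$$\operatorname{div}U=\mathbb E_\theta\operatorname{div}v_{\hat y}+\sum_{i=1}^n\mathbb E_\theta\langle v_{\hat y},s_i\rangle.\tag{7}$$

**Privacy controls the scores.** The law of $s_i$ is rotation invariant in the tangent space at $\theta$. Hence $\mathbb E\langle v,s_i\rangle^2\le4m$ whenever $\|v\|\le1$.

Let $\hat y'$ be obtained by running the algorithm with $x_i$ replaced by an independent copy. It is independent of $s_i$. Condition on all the points, and apply privacy to the function $y\mapsto|\langle v_y(\theta),s_i\rangle|$, which takes values in $[0,2m]$. After averaging,
$$\mathbb E|\langle v_{\hat y},s_i\rangle|\le e^\epsilon\,\mathbb E|\langle v_{\hat y'},s_i\rangle|+2m\delta\le2e^\epsilon\sqrt m+\frac m{4n}.$$

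Combining this with (5)–(7) and $m\ge100e^{2\epsilon}n^2$ gives, at every point,
$$\operatorname{div}U\ge\frac{m-1}2-2-\frac m5-\frac m4=\frac m{20}-\frac52>0.$$
But a divergence integrates to zero on a closed Riemannian manifold. This contradiction proves part 2. □

### 5.5 Proof of the width bound in Theorem 3

Fix a $k$-compression $P$, and put $M=\ell\log(2k^4)$. Let $j_0$ be the largest $j$ with $R_j<2M$, or zero if there is none. We split $\mu$ into the levels below $j_0$, the level $j_0$, and the levels above it. Gaussian width is subadditive, so we may treat these parts separately and omit those that are empty.

**Levels below $j_0$.** Together they take at most $|W/N_{j_0-1}|\le e^{R_{j_0}/\ell}\le(2k^4)^2$ values. They contribute $O(\sqrt{\log2k})$ by Lemma 2(a).

**Level $j_0$.** By Lemma 4, it contributes at most $c(\ell)\sqrt{\log2k}/\sqrt J\le\sqrt{\log2k}$.

**Levels above $j_0$.** Here $R_j\ge2M$. Divide these levels into at most $k$ consecutive blocks, each of size at most $\lceil J/k\rceil$. Let $\mu_B(y)$ be the component of $\mu(y)$ in block $B$, and let $j_B$ be the first level of this block. Call $y\in\Gamma$ *heavy for $B$* if $\|P\mu_B(y)\|\ge k^{-3/2}$.

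For each block, choose a maximal family of heavy points with pairwise $D_{j_B}$-distance greater than $M$. We call them *centres*. By Lemma 5(b), their pairwise $D_j$-distances exceed $M$ for all $j\in B$. Their block components therefore have inner products at most $1/(2k^4)$. By Lemma 2(b), each block has at most $2k^4$ centres.

If $y$ is heavy for no block, its total image has norm at most $k^{-1/2}$. Otherwise, let $B$ be the last block for which it is heavy. The later blocks contribute at most $k^{-1/2}$ to the image. The levels of $B$ after $j_B$ also contribute at most $k^{-1/2}$, because there are fewer than $J/k$ of them.

Some centre $x$ of $B$ satisfies $D_{j_B}(x,y)\le M$. By Lemma 5(b), the remaining part of the image belongs to
$$\Big\{P\Big(J^{-1/2}\bigoplus_{j_0<j\le j_B}\mu_j(y')\Big):\ y'\in Y,\ d_W(x,y')\le M\Big\}.$$
By Lemma 5(a), the vectors inside $P$ have Gram matrix $\lambda e^{-d_W/\ell}$ for a fixed $\lambda\le1$. Lemma 3 bounds the width of this set by $c_1\sqrt{\log2k}$. There are at most $2k^5$ such sets, so Lemma 2(a) gives a total of $O(\sqrt{\log2k})$.

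All these constants are absolute. A last application of Lemma 2(a), to $V$ and $-V$, proves part 1. □

### 5.6 Proof of Theorem 4

Let $V_n$ be given by Theorem 3 for sample size $n$ and privacy parameter $\epsilon=n$. Place these sets in mutually orthogonal subspaces $H_n$ of $\ell_2$, and put
$$\mathcal C_\infty=\overline{\operatorname{conv}}\bigcup_n(V_n\cup-V_n).$$
A $k$-compression has norm at least $k^{-1/2}$ on at most $k^2$ of these subspaces. Lemma 2(a) gives $\omega_k(\mathcal C_\infty)=O(\sqrt{\log2k})$. The matching lower bound holds because $\mathcal C_\infty$ is symmetric and contains an infinite orthonormal sequence.

Use the linear loss with data domain $\bigcup_nV_n$. For fixed $\epsilon$ and $\delta_n=o(1/n)$, we eventually have $\epsilon\le n$ and $\delta_n\le1/(8n)$. For data in $V_n$, projecting the output onto $H_n$ does not change its risk. Theorem 3 thus gives worst-case excess risk above $1/10$ for all large $n$. So $\mathcal C_\infty$ is not privately learnable, and statement 1 implies statement 2.

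Conversely, assume statement 2, and let $\sup_k\omega_k(\mathcal C)/\psi(k)<\infty$. Suppose that $\mathcal C$ contains an infinite $\alpha$-separated set. Projecting onto the span of $k$ of its points and applying Sudakov's inequality gives $\omega_k(\mathcal C)=\Omega(\alpha\sqrt{\log k})$, which is a contradiction. Hence $\mathcal C$ has a finite $\alpha$-net for every $\alpha>0$.

Let $N$ be the size of this net, $D$ the diameter of $\mathcal C$, and $\mathbf w_0$ a fixed point of $\mathcal C$. The score $F_S(\mathbf w_0)-F_S(\mathbf w)$ has sensitivity at most $2D/n$. The exponential mechanism on the net is $(\epsilon,0)$-private [Dwork and Roth, 2014]. Its utility bound and Hoeffding's inequality give excess risk at most
$$\alpha+O\left(D\sqrt{\frac{\log2N}n}+\frac{D\log2N}{n\epsilon}\right).$$
Letting $\alpha\to0$ sufficiently slowly proves statement 1. □

## 6 Conclusions

For convex Euclidean-Lipschitz losses, a growth condition on the widths of projections guarantees dimension-free private learning only when it already forces compactness. At the threshold $\sqrt{\log k}$, the same widths are compatible both with the non-private rate, for fixed $\epsilon$ and inverse-polynomial $\delta$, and with no private learning at all.

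Two questions remain. We have not characterised the privately learnable sets, although Theorem 2 shows that a characterisation must be invariant under uniform homeomorphisms. We also do not know how quickly the private sample complexity can grow with $d$ among subsets of $\mathbb R^d$ with $\omega_k=O(\sqrt{\log2k})$.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 3

The Cayley graph of a right-angled Coxeter group is the 1-skeleton of a CAT(0) cube complex [Haglund, 2008]. Its convex subgraph $Y$ therefore has a family of bipartitions, called *walls*, and each edge crosses exactly one wall. Let $x$ be the centre of the ball, and let $Z(y)$ be the set of walls separating $x$ from $y$. We use three standard facts.

- We have $d_W(y,y')=|Z(y)\triangle Z(y')|$. In particular, $v$ lies on a geodesic from $x$ to $y$ if and only if $Z(v)\subseteq Z(y)$.
- Any $y,y'\in Y$ have a *median* $v\in Y$ with $Z(v)=Z(y)\cap Z(y')$.
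- By hyperbolicity, there is an integer $\kappa=\kappa(Y)\geq1$ such that points at the same distance $t\le|Z(y)\cap Z(y')|$ from $x$, on geodesics to $y$ and $y'$, are within distance $\kappa$ of each other.

By (2), we may take the vectors to be $u_y=u(Z(y))$. Define the *depth* of a wall $h$ as $\min\{|Z(v)|:v\in Y,\ h\in Z(v)\}$. Let $Z^t(y)$ consist of the walls of $Z(y)$ of depth at most $t$. Let $u_y^t$ be the sum of the terms of $u_y$ indexed by subsets of $Z^t(y)$. Then $u_y^t=\lambda\,u(Z^t(y))$ for some $\lambda\in[0,1]$.

Fix a $k$-compression $P$. Put
$$M=\ell\log(2k^4),\qquad s=\lceil\ell/k\rceil,\qquad L=\lceil M/s\rceil,\qquad\alpha=1/(L\sqrt k).$$
Then $L\le\lceil k\log(2k^4)\rceil$. The vector $u_y-u_y^0$ is the sum of the *pieces* $u_y^{t+s}-u_y^t$ for $t=0,s,\dots,(L-1)s$. Call a piece *heavy* if its image has norm at least $\alpha$. For each $t$, choose a maximal orthogonal family of heavy pieces. By Lemma 2(b), it has at most $2k/\alpha^2$ members.

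If $y$ has no heavy piece, then $Pu_y$ is within $k^{-1/2}$ of the segment $[0,Pe_\emptyset]$. Otherwise, let $t$ index its last heavy piece, so that
$$\|Pu_y-Pu_y^{t+s}\|\le k^{-1/2}.$$
This piece is not orthogonal to some chosen piece, which belongs to a point $y_0$. So $Z(y)\cap Z(y_0)$ contains a wall of depth greater than $t$. Taking the median gives $|Z(y)\cap Z(y_0)|>t$.

Let $q_0$ be the point at distance $t$ on a fixed geodesic from $x$ to $y_0$. Let $q$ be the point at distance $t'=\min\{t+s,|Z(y)|\}$ on a geodesic from $x$ to $y$. Then $d_W(q_0,q)\le\kappa+s$. We claim that
$$Z(q)\subseteq Z^{t+s}(y)\subseteq\bigcup_{v\in Y:\ d_W(v,q)\le\kappa}Z(v).$$

The first inclusion is immediate. For the second, take $h\in Z^{t+s}(y)$ and a vertex that realises its depth. The median of this vertex and $y$ is separated from $x$ by $h$. It lies on a geodesic from $x$ to $y$, at distance at most $t'$. Continue along that geodesic to distance $t'$. The resulting vertex $v$ satisfies $h\in Z(v)$ and $d_W(v,q)\le\kappa$, which proves the claim.

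The graph $Y$ has bounded degree. So $Z^{t+s}(y)$ differs from $Z(q_0)$ in at most $s+B$ walls, for a positive integer $B=B(Y)$. All these walls are crossed by edges within distance $s+2\kappa$ of $q_0$. There are two cases.

- If $k\le\ell/B$, then $s+B\le3\ell/k$. By (2), $\|u(Z^{t+s}(y))-u(Z(q_0))\|\le\sqrt{6/k}$.
- If $k>\ell/B$, then $s\le B$. Given $q_0$, there are at most $B'=B'(Y)$ possibilities for $Z^{t+s}(y)$. With $\ell_0(Y)=BB'$, this is fewer than $k$.

In either case, every $Pu_y$ is within $4/\sqrt k$ of one of at most $1+2L^3k^3$ segments $[0,v]$ with $\|v\|\le1$. Lemma 2(a) gives the bound, with an absolute constant. □

### A.2 Proof of Lemma 4

Constants in this proof may depend on $\ell$. Fix a $k$-compression $P$ and $\alpha\in(0,1/2)$. Put $\Lambda=\log(2k/\alpha^2)$ and $M=\lceil\ell\Lambda\rceil$. We show that the image under $P$ has a $2\alpha$-cover of logarithmic size $O(\Lambda\log(1/\alpha))$. Dudley's inequality then gives the lemma.

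By Lemma 2(b), the sets $Z$ with $\|Pu(Z)\|\ge\alpha$ lie in at most $e^\Lambda$ Hamming balls of radius $M$. Taking the symmetric difference with the centre of a ball preserves the Gram matrix. After replacing $P$ by another $k$-compression, it thus suffices to cover the images of the sets with $|Z|\le M$.

Let $\mathcal F$ consist of the sets $A$ with $|A|\le M$ and $\|Pe_A\|\ge\alpha2^{-M}$. Let $U$ be their union. Then
$$|\mathcal F|\le k4^M/\alpha^2,\qquad|U|\le M|\mathcal F|,$$
and both bounds are $e^{O(\Lambda)}$.

Deleting the terms outside $\mathcal F$ changes $Pu(Z)$ by at most $\alpha$. The remaining vector is determined by $|Z|$ and $Z\cap U$. Its norm is at most $\sqrt{\nu_{Z\cap U}(\mathcal F)}$. It therefore suffices to count, for $1\le r\le M$, the families
$$\mathcal X_r=\{Z\subseteq U:\ |Z|=r,\ \nu_Z(\mathcal F)\ge\alpha^2\}.$$
We use a variant of Shearer's entropy argument [Chung et al., 1986].

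Order $U$. Assuming that $\mathcal X_r$ is nonempty, let $x=(x_1<\dots<x_r)$ be uniform on it. Put
$$h_i(x)=-\log\Pr(x_i\mid x_1,\dots,x_{i-1})\ge0.$$
Then $\sum_ih_i=\log|\mathcal X_r|$. Also $\mathbb Ee^{h_i}\le|U|$, so $\mathbb E\max_ih_i\le\log(M|U|)$.

For any fixed index set $I\subseteq\{1,\dots,r\}$,
$$\mathbb E\Big[\mathbf 1[x_I\in\mathcal F]\,e^{\sum_{i\in I}h_i}\Big]=\sum_{x\in\mathcal X_r:\ x_I\in\mathcal F}\ \prod_{i\notin I}\Pr(x_i\mid x_1,\dots,x_{i-1})\le|\mathcal F|,$$
because the sum for each fixed value of $x_I$ is at most one. Now, given $x$, draw a subset from $\nu_x$ conditioned on $\mathcal F$, and let $I$ be its index set. Summing the last display over all index sets and applying Jensen's inequality gives
$$\mathbb E\sum_{i\in I}h_i\le\log(2^M|\mathcal F|).\tag{8}$$

For fixed $x$, let $T$ be the set of indices with $\Pr(i\in I\mid x)<p/2$. Jensen's inequality and $\nu_x(\mathcal F)\ge\alpha^2$ give
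$$e^{-p|T|/2}\le\mathbb E\big[e^{-|I\cap T|}\mid x\big]\le\alpha^{-2}(1-p+p/e)^{|T|}\le\alpha^{-2}e^{-5p|T|/8}.$$
Hence $|T|\le16\log(1/\alpha)/p$. Every other index belongs to $I$ with conditional probability at least $p/2$, so
$$\mathbb E\sum_{i\in I}h_i\ge\frac p2\left(\log|\mathcal X_r|-\frac{16\log(1/\alpha)}p\,\log(M|U|)\right).$$
Together with (8), this gives $\log|\mathcal X_r|=O(\Lambda\log(1/\alpha))$. Summing over $r$, over $|Z|$ and over the Hamming balls gives the required cover. □
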